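# A SHORT PROOF OF ALDOUS'S THEOREM ON MARKOV CHAIN SIMULATION FOR REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

On a connected $r$-regular graph with vertex set $V$ and vertex expansion $\epsilon$, a delayed random walk average estimates the mean of any function in order $r\epsilon^{-2}\log|V|$ steps, from any start. We give a short, self-contained proof of this theorem of Aldous, with its original constants. The eigenvalue estimate, which Aldous quoted from Alon, is obtained by summing an eigenvector over one extremal set and counting. No network flow, Dirichlet form, co-area formula or auxiliary process is needed.

## 1. INTRODUCTION

Let $G$ be a finite connected simple graph, regular of degree $r\ge1$, with vertex set $V$. The random walk $(X_n)$ on $G$ moves at each step to a uniformly chosen neighbor. Its transition matrix $P$ is symmetric, so the uniform distribution is stationary. Given $h:V\to\mathbb R$, put

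$$\bar h=|V|^{-1}\sum_v h(v),\qquad h_2=|V|^{-1}\sum_v (h(v)-\bar h)^2 .$$

To estimate $\bar h$, discard the first $T$ steps of the walk and average over the next $K_1$:

$$A=K_1^{-1}\sum_{n=T+1}^{T+K_1}h(X_n). \tag{1.1}$$

Here $T$ is a Poisson variable of mean $K_0$, independent of the walk. How long must the two stages be?

The answer depends on how well connected the graph is. Write $\partial S$ for the set of vertices outside $S$ having a neighbor in $S$. Throughout, $\epsilon>0$ is a number such that

$$|\partial S|\ge\epsilon|S|\quad\text{whenever } |S|\le\tfrac12|V|, \tag{1.2}$$

and

$$\tau=r(2+4\epsilon^{-2}). \tag{1.3}$$

Aldous [1, Theorem 5.1] showed that the choice $K_0=K_1=L\tau\log|V|$ gives $E(A-\bar h)^2\le\beta(L)h_2$, for a universal function $\beta$ tending to $0$ as $L\to\infty$. His argument provides a finite $\beta(L)$ for $L\ge1$.

We prove the theorem on that same range, with $\beta(L)=6/L$. The formal statement is in Section 5. Beyond the Cauchy–Schwarz inequality and the Markov property, the proof uses only the fact that a real symmetric matrix has an orthonormal basis of eigenvectors.

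## 2. EARLIER PROOFS

The difficulty of the theorem lies in showing that the second largest eigenvalue of $P$ is at most $1-1/\tau$. We know of three routes to bounds of this kind.

i. *Flows.* Aldous cites Alon [2, Lemma 2.4]. Alon truncates an eigenvector, builds a network on its support, and applies the max-flow min-cut theorem. The resulting flow supplies weights for estimating a Rayleigh quotient.

ii. *Co-area.* Bobkov, Houdré and Tetali [4] avoid flows. On their route one expresses the spectral gap through the Dirichlet form, reduces to functions supported on half the vertices, applies a co-area inequality to their squares, and solves a quadratic inequality. Benjamini and Salez [3, Lemma 2.1] give a recent short version for finitely supported functions.

iii. *Evolving sets.* Montenegro [9] starts from the set-valued Markov chain of Morris and Peres [10] and their total variation bound for the walk. He recovers the eigenvalue from the rate of convergence as time tends to infinity, and estimates that rate with a rearrangement lemma.

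The second and third routes lead to lower bounds for the gap such as $(\sqrt{1+\epsilon}-1)^2/(2r)$. This has the right order, but is about half of $1/\tau$ for small $\epsilon$.

Our argument is closest to the third route. The sets $S_j$ below are the possible outcomes of one evolving-set step for the lazy walk. The existence of a set satisfying Eq. (3.3) is a case of [9, Theorem 3.2]. Comparing sums over sets with a square root goes back to Lovász and Simonovits [8].

Two steps appear to be new. First, a single extremal choice gives Eq. (3.3) directly, with no process, convergence theorem or limit, and it also makes truncation unnecessary. Second, a count involving three of the sets $S_j$ gives exactly Alon's constant.

## 3. THE EIGENVALUE BOUND FROM ONE EXTREMAL SET

For $f:V\to\mathbb R$ and $B\subset V$, write $f(B)=\sum_{v\in B}f(v)$. The idea is to choose $S$ so that $|f(S)|/\sqrt{|S|}$ is as large as possible. If $Pf=\lambda f$, then $\frac12(1+\lambda)f(S)$ is an average of sums $f(S_j)$ over sets of average size $|S|$. Expansion forces these sizes to differ, and concavity of the square root then keeps $\lambda$ away from $1$.

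**Proposition 3.1:** *Assume Eq. (1.2). If $f\ne0$, $f(V)=0$ and $Pf=\lambda f$, then $\lambda\le1-1/\tau$.*

PROOF: If $r=1$, then $G$ is a single edge and $\lambda=-1$. So suppose $r\ge2$.

Choose a nonempty set $S$ maximizing $|f(S)|/\sqrt{|S|}$, and put $s=|S|$. After multiplying $f$ by a nonzero constant, we have

$$f(S)=\sqrt s,\qquad |f(B)|\le\sqrt{|B|}\quad\text{for all }B\subset V. \tag{3.1}$$

Since $f(V\setminus S)=-f(S)$, taking $B=V\setminus S$ shows that $s\le\frac12|V|$.

Let $d=r(I+P)1_S$. Thus $d(v)$ is the number of neighbors of $v$ in $S$, plus $r$ if $v\in S$. For $1\le j\le 2r$ put

$$S_j=\{v:d(v)\ge j\},\qquad x_j=\sqrt{|S_j|/s}.$$

Then $d=\sum_j1_{S_j}$, and summing over $V$ gives $\sum_jx_j^2=2r$. By symmetry of $P$ and Eq. (3.1),

$$r(1+\lambda)\sqrt s=\sum_v d(v)f(v)=\sum_jf(S_j)\le\sqrt s\,\sum_jx_j. \tag{3.2}$$

Therefore

$$\sum_j(x_j-1)^2=4r-2\sum_jx_j\le2r(1-\lambda). \tag{3.3}$$

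We now apply Eq. (1.2) twice. First, $S_1=S\cup\partial S$, so $x_1\ge\sqrt{1+\epsilon}$.

Second, $B=S_{2r-1}$ consists of the vertices of $S$ with at most one neighbor outside $S$, and $C=S_{2r}$ consists of those with none. A vertex of $\partial B$ either lies in $S\setminus B$, or is the only neighbor outside $S$ of some vertex of $B\setminus C$. Hence

$$\epsilon|B|\le|\partial B|\le|S\setminus B|+|B\setminus C|=s-|C|.$$

This says $x_{2r}^2+\epsilon x_{2r-1}^2\le1$. By Cauchy–Schwarz, $x_{2r}+\epsilon x_{2r-1}\le\sqrt{1+\epsilon}\le x_1$, which rearranges to

$$\epsilon\le(x_1-1)+(1-x_{2r})+\epsilon(1-x_{2r-1}).$$

The three indices are distinct, so Cauchy–Schwarz and Eq. (3.3) give

$$\epsilon^2\le(2+\epsilon^2)\cdot2r(1-\lambda).$$

That is, $1-\lambda\ge1/\tau$. ∎

*Remark:* The sets $B$ and $C$ serve only to obtain the exact constant. The single term $j=1$ of Eq. (3.3) already gives $1-\lambda\ge(\sqrt{1+\epsilon}-1)^2/(2r)$, the bound mentioned in Section 2.

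## 4. SAMPLE AVERAGES FOR THE RANDOM WALK

The two estimates of this section are standard. They are shortened forms of Propositions 4.1 and 4.2 of [1]; see also Levin and Peres [7, Chapters 12 and 20]. We group the covariances by their first index, as in Chatterjee [5], which avoids computing the variance exactly.

Use the inner product $\langle f,g\rangle=\sum_vf(v)g(v)$ and its norm. The space $W=\{f:f(V)=0\}$ is invariant under the symmetric matrix $P$, so it has an orthonormal basis of eigenvectors. Their eigenvalues lie in $[-1,\,1-1/\tau]$, by Proposition 3.1 and because $P$ is stochastic.

**Proposition 4.1:** *Assume Eq. (1.2), and let $X_0$ be uniform. Then for every integer $K\ge1$,*

$$E\Big(K^{-1}\sum_{n=1}^Kh(X_n)-\bar h\Big)^2\le\frac{2\tau h_2}{K}.$$

PROOF: Subtracting a constant, assume $h\in W$. For an eigenvalue $\lambda$ on $W$ and $k\ge1$, the sum

$$1+\lambda+\dots+\lambda^{k-1}=\frac{1-\lambda^k}{1-\lambda}$$

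is at most $\tau$ if $\lambda\ge0$, and at most $1\le\tau$ if $\lambda<0$. Hence

$$\begin{aligned}
E\Big(\sum_{n=1}^Kh(X_n)\Big)^2&\le2\sum_{m=1}^K\sum_{n=m}^KE\,h(X_m)h(X_n)\\
&=\frac2{|V|}\sum_{k=1}^K\big\langle h,(I+P+\dots+P^{k-1})h\big\rangle\le2K\tau h_2 .
\end{aligned}$$

The first inequality counts the nonnegative diagonal terms twice. Divide by $K^2$. ∎

**Proposition 4.2:** *Assume Eq. (1.2), and let $K_0\ge\tau\log|V|$. Then for every initial distribution and every vertex $w$,*

$$\Pr(X_T=w)\le2/|V|.$$

PROOF: The matrix $Q=\sum_{k\ge0}\Pr(T=k)P^k$ fixes constant functions. It multiplies an eigenvector in $W$ with eigenvalue $\lambda$ by $e^{-K_0(1-\lambda)}$, which lies in $(0,1/|V|]$. The function $u=1_{\{w\}}-1/|V|$ belongs to $W$ and has $\|u\|\le1$. So for each $v$,

$$\Pr(X_T=w\mid X_0=v)-1/|V|=(Qu)(v)\le\|Qu\|\le1/|V|.$$

Average over the initial distribution. ∎

## 5. POLYNOMIAL-TIME SIMULATION

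We can now state and prove Aldous's result.

**THEOREM 5.1:** *Let $G$ be a finite connected $r$-regular graph satisfying Eq. (1.2), and let $A$ be the delayed average of Eq. (1.1). If $K_0\ge\tau\log|V|$ and $K_1$ is a positive integer, then for every $h$ and every initial distribution,*

$$E(A-\bar h)^2\le\frac{4\tau}{K_1}\,h_2. \tag{5.1}$$

*In particular, let $L\ge1$ and $K_0=K_1=Lr(2+4\epsilon^{-2})\log|V|$, rounded up if necessary. Then*

$$E(A-\bar h)^2\le\frac{4h_2}{L\log|V|}\le\frac6L\,h_2. \tag{5.2}$$

PROOF: Put

$$b(w)=E\Big[\Big(K_1^{-1}\sum_{n=1}^{K_1}h(X_n)-\bar h\Big)^2\,\Big|\,X_0=w\Big]\ge0 .$$

Since $T$ is independent of the walk, the Markov property holds at time $T$. Applying Proposition 4.2 and then Proposition 4.1,

$$E(A-\bar h)^2=\sum_w\Pr(X_T=w)\,b(w)\le\frac2{|V|}\sum_wb(w)\le\frac{4\tau h_2}{K_1}.$$

This is Eq. (5.1). Eq. (5.2) follows because $|V|\ge2$ and $4/\log2<6$. ∎

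Consider a family of regular graphs for which $r$, $1/\epsilon$ and $\log|V|$ are bounded by polynomials in a size parameter. The expected number of steps is $K_0+K_1$, so polynomially many steps suffice to bring the mean-square error below any fixed positive multiple of $h_2$.

## 6. MISCELLANEOUS REMARKS

i. The statement in [1] names no range for $L$. Its proof produces the factor $1+|V|^{1-L}$, which is bounded uniformly in $|V|$ exactly when $L\ge1$. Theorem 5.1 thus covers the whole range established there.

ii. Some restriction on $L$ is necessary if $\beta(L)$ is to be finite. Take graphs with $|V|\to\infty$ satisfying Eq. (1.2) for fixed $r$ and $\epsilon$; such expander families exist (see [6]). Start the walk at a vertex $v$, and let $h$ be the indicator of the neighbors of $v$, so that $h_2\le\bar h=r/|V|$. Put $K_0=K_1=\lceil L\tau\log|V|\rceil$. The event $T=0$ has probability at least $e^{-1}|V|^{-L\tau}$, and on this event $A\ge1/K_1$. So for large $|V|$,

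$$\frac{E(A-\bar h)^2}{h_2}\ge\frac{|V|^{1-L\tau}}{er}\Big(\frac1{K_1}-\frac r{|V|}\Big)^2,$$

which tends to infinity when $0<L<1/\tau$.

iii. Bipartite graphs are covered. The matrix $I+P$ enters only as a counting device in Section 3. The simulated walk has no holding probability, and both estimates of Section 4 allow the eigenvalue $-1$.
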